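# Determination of a Lifetime Density by the Tsallis Entropies of the Lifetime and of its Length-biased Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsallis entropies of all orders do not determine a lifetime density, because rearrangement leaves them unchanged. Length-biased data give access to two families of entropies, those of the lifetime and those of the observed length. In this paper, we ask whether the two families together determine the density. We work among densities with finite mean and entropies that are continuous on their support and unimodal both before and after length-biasing. If the support is bounded, its left endpoint is taken as known. In this class the entropies always determine the mean and the support. They determine the density if the support is bounded or if either of two tail conditions holds. This covers all log-concave densities and the gamma, Weibull, lognormal and inverse Gaussian laws. For smooth densities with regular tails we obtain a necessary and sufficient condition. It shows that every inverse gamma and Fréchet law with finite mean shares both families of entropies with an infinite-dimensional set of other densities in the class. Finally, adding the residual Tsallis entropies at a single age restores uniqueness throughout the class.

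**Keywords.** Characterization, Decreasing rearrangement, Geometric tomography, Length-biased data, Residual Tsallis entropy, Tsallis entropy, Unimodality.

**MSC:** 62E10, 94A17, 62B10, 62N05.

## 1 Introduction

The entropy of order $\alpha$ introduced by Tsallis (1988) assigns to a lifetime $X$ with density $f$ the number

$$\tau_\alpha(X)=\frac1{\alpha-1}\Big(1-\int_0^\infty f^\alpha(x)\,dx\Big),\qquad \alpha>0,\ \alpha\ne1. \tag{1.1}$$

Even when all orders are used, (1.1) records only the lengths of the level sets of $f$. For example, the gamma density $xe^{-x}$ and its decreasing rearrangement are different log-concave densities on $(0,\infty)$ with the same entropies. See Di Crescenzo et al. (2021) for the relation between rearrangements and information measures.

Characterization theorems therefore use additional information. Baratpour et al. (2008) and Baratpour and Khammar (2016) recover a law up to location from the Rényi or Tsallis entropies of infinitely many order statistics. Belzunce et al. (2004) and Nanda and Paul (2006) use residual entropies at every age, under monotonicity conditions. Di Crescenzo and Longobardi (2006) do the same for a weighted entropy. Entropies of a law and of its weighted versions have been compared by Li and Zhang (2011), among others.

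Zamini et al. (2024) estimate $\tau_\alpha(X)$ and its residual version from observations of the length-biased variable $Y$. The same observations, used without correction, estimate $\tau_\alpha(Y)$. The law of $Y$ determines $f$, but each family of entropies discards the positions of the level sets. Length-biasing does depend on position, so it is natural to ask whether the two families together lose anything. We know of no earlier treatment of this question.

The problem is tomographic. The first family gives the lengths of the horizontal chords of the region under $f$. The second gives the widths of its sections by hyperbolas, whose labels involve the unknown mean. The closest results concern compact convex bodies, which are determined by their chords through two interior points (Falconer, 1983; Gardner, 1983). The idea of following alternate chords while tracking an invariant measure comes from that literature; see Gardner (2006, Section 5.2) and Yaskin and Zhang (2015). We use it in Theorem 4.2. Here the region need not be bounded or convex, and its invariant measure is infinite. For doubly unimodal densities, defined below, the answer turns out to depend on the tails, as in the moment problem. The lognormal law is determinate and the inverse gamma law is not.

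The paper is organized as follows. Section 2 states the problem, and Section 3 introduces the tools. Section 4 contains the main results, which are applied to standard models in Section 5. Section 6 concludes. The proofs are collected in the Appendix.

## 2 The Concepts of Length-bias and Entropy Twins

Let $X>0$ have density $f$ and mean $\mu<\infty$. Its length-biased version $Y$ has density

$$g(x)=xf(x)/\mu. \tag{2.1}$$

The residual Tsallis entropy $\tau_\alpha(X;t)$ is the Tsallis entropy of $[X\mid X>t]$. We assume throughout that $\tau_\alpha(X)$ and $\tau_\alpha(Y)$ are finite on some open interval of orders. This is automatic when $f$ and $g$ are bounded.

Two densities $f_1,f_2$ are called *twins* if, for all $\alpha$ in some open interval,

$$\tau_\alpha(X_1)=\tau_\alpha(X_2)\quad\text{and}\quad\tau_\alpha(Y_1)=\tau_\alpha(Y_2), \tag{2.2}$$

all four quantities being finite. Write $|\cdot|$ for Lebesgue measure and $h^*(w)=\inf\{\ell\ge0:|\{h>\ell\}|\le w\}$ for the decreasing rearrangement of a density $h$. The following fact is standard.

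**Lemma 2.1.** *Twins satisfy $f_1^*=f_2^*$ and $g_1^*=g_2^*$. If the four densities are bounded, the converse holds, and it suffices to require (2.2) for $\alpha=2,3,\dots$.*

Some shape restriction is unavoidable. With $S=[1,4/3]$ and $T=[5,16/3]$, let

$$f_1=\mathbf 1_S+\tfrac12\mathbf 1_{2S}+\tfrac13\mathbf 1_{3T},\qquad f_2=\mathbf 1_T+\tfrac12\mathbf 1_{2T}+\tfrac13\mathbf 1_{3S}.$$

These densities take the same values on sets of the same length, and $\int(xf_i)^\alpha\,dx=3\int_{S\cup T}x^\alpha\,dx$ for both. Hence they are twins.

Let $\mathcal U$ be the class of *doubly unimodal* densities, defined by two requirements:

- $\{f>0\}$ is an interval $I=(a,b)$ with $0\le a<b\le\infty$, and $f$ is continuous on $I$;
- all upper level sets of $f$ and of $g$ are intervals.

Monotone and unbounded densities are allowed. We call $f\in\mathcal U$ *determinate* if it has no other twin in $\mathcal U$, and *indeterminate* otherwise. When $b<\infty$, only twins with the same left endpoint $a$ are counted. When $b=\infty$, no such restriction is made.

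## 3 Level Intervals and Spirals

Let $f\in\mathcal U$, and let $h$ be $f$ or $g$. A closed interval $J\subset[a,b]$ of length $w\in(0,b-a)$ is a *level interval* of $h$ if, for some $\ell>0$, we have $h\ge\ell$ in the interior of $J$ and $h\le\ell$ outside $J$.

**Lemma 3.1.** *(i) Every closed interval $J\subset[a,b]$ of length $w\in(0,b-a)$ satisfies $\int_J\log h\le\int_0^w\log h^*$. The right side is finite, and equality holds exactly when $J$ is a level interval of $h$.*

*(ii) There is a continuous function $p$ on $[0,b-a)$ such that the intervals $[p(w),p(w)+w]$, $w>0$, are nested level intervals of $h$. Their endpoints tend to $a$ and $b$ as $w\to b-a$.*

Define

$$C(w)=\int_0^w\log\frac{g^*(u)}{f^*(u)}\,du,\qquad \Lambda(x,w)=\int_x^{x+w}\log u\,du. \tag{3.1}$$

Twins have the same function $C$, and $\Lambda$ is strictly increasing in $x$.

**Lemma 3.2.** *If $[p,p+w]$ is a level interval of $f$ and $[q,q+w]$ is a level interval of $g$, then*

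$$\Lambda(p,w)\le C(w)+w\log\mu\le\Lambda(q,w). \tag{3.2}$$

*If the first inequality is an equality, then $p=a$ or $p+w=b$.*

Suppose next that $f$, and hence $g$, tends to zero at both ends of $I$. Let $m$ be the smallest mode of $f$. The *spiral* starting at $x_0\in(a,m)$ is the sequence $(x_k,y_k)$ defined by

$$\{g\ge g(x_k)\}=[x_k,y_k],\qquad \{f\ge f(y_k)\}=[x_{k+1},y_k]. \tag{3.3}$$

The sets have this form because $g$ is strictly increasing on $(a,m]$, and because $g(y)<g(y_k)$ for $y>y_k$ implies $f(y)<f(y_k)$. Since $f(x_{k+1})=f(y_k)=x_kf(x_k)/y_k$, the numbers $v_k=-\log f(x_k)$ satisfy

$$\lambda_k:=v_{k+1}-v_k=\log(y_k/x_k). \tag{3.4}$$

By induction $x_{k+1}<x_k<m<y_k$, so $\lambda_k\ge\log(m/x_0)$. Hence $x_k\downarrow a$ and $y_k\uparrow b$.

## 4 Main Results

Only Theorem 4.4 needs more than membership in $\mathcal U$. Its additional conditions are as follows.

**Assumptions.**

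**A1.** $b=\infty$ and $f(a+)=0$.

**A2.** $f\in C^2(I)$, and each of $f'$ and $g'$ has exactly one zero, denoted by $m_f$ and $m_g$.

**A3.** If $L(v)<R(v)$ are the two solutions of $f(x)=e^{-v}$, then $(\log L)''$ and $(\log R)''$ are monotone for all large $v$.

Note that $m_f<m_g$, since $g'(m_f)>0$.

### 4.1 Results for $\tau_\alpha(X)$ and $\tau_\alpha(Y)$

**Theorem 4.1.** *Let $f\in\mathcal U$. If $b=\infty$, then, as $w\to\infty$,*

$$C(w)=w\log\frac{w}{e\mu}+(a+o(1))\log w, \tag{4.1}$$

*so every twin of $f$ in $\mathcal U$ has the same mean and support. If $b<\infty$, the same conclusion holds for every twin in $\mathcal U$ with left endpoint $a$.*

**Theorem 4.2.** *If $f\in\mathcal U$ is indeterminate, then $b=\infty$, $f(a+)=0$, and some spiral of $f$ satisfies*

$$\inf_k\,(x_k-x_{k+1})\log(y_k/x_k)>0. \tag{4.2}$$

**Theorem 4.3.** *A density $f\in\mathcal U$ is determinate if any one of the following conditions holds:*

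*(i) $b<\infty$;*

*(ii) $\liminf_{x\downarrow a}(x-a)\,|\log f(x)|=0$;*

*(iii) $b=\infty$ and $\displaystyle\int^\infty\frac{-\log f(x)}{x\log^3x}\,dx=\infty$.*

Condition (ii) holds whenever $\log f$ is integrable near $a$. Condition (iii) holds whenever $-\log f(x)\ge c\log^2x$ for some $c>0$ and all large $x$. A log-concave density has a log-concave $g$ and satisfies (i) or (iii). Thus *every log-concave lifetime density is determinate*.

**Theorem 4.4.** *Let $f\in\mathcal U$ satisfy **A1**–**A3**. Then $f$ is determinate if and only if*

$$\liminf_{v\to\infty}|L'(v)|\log^2R(v)=0. \tag{4.3}$$

*If (4.3) fails, every $z\in(m_f,m_g)$ has a neighbourhood $J$ with the following property. For every $C^1$ function $u$ with compact support in $J$ and $\|u'\|_\infty$ small enough, some twin of $f$ in $\mathcal U$ equals $fe^u$ on $(m_f,m_g)$.*

### 4.2 Results for $\tau_\alpha(X;t)$ and $\tau_\alpha(Y;t)$

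The residual entropies need no tail condition, and one age is enough.

**Theorem 4.5.** *Let $f_1,f_2\in\mathcal U$ both be positive at a point $t$. Suppose that*

$$\tau_\alpha(X_1;t)=\tau_\alpha(X_2;t),\qquad \tau_\alpha(Y_1;t)=\tau_\alpha(Y_2;t),$$

*with finite values, on an open interval of orders. Then $[X_1\mid X_1>t]$ and $[X_2\mid X_2>t]$ have the same law. If $f_1$ and $f_2$ are also twins, then $f_1=f_2$.*

## 5 Examples

In each row of Table 1, $\log f$ is a concave function of $\log x$. The same is then true of $\log g$, so $f\in\mathcal U$. Rescaling $X$ does not affect determinacy.

Table 1: Determinacy of standard lifetime models.

| Model | Density, up to a constant | Determinate | Theorem |
|---|---|---|---|
| Beta, $\beta\ge1$ | $x^{\gamma-1}(1-x)^{\beta-1}$ | yes | 4.3(i) |
| Gamma | $x^{\gamma-1}e^{-x}$ | yes | 4.3(ii) |
| Weibull | $x^{\gamma-1}e^{-x^\gamma}$ | yes | 4.3(ii) |
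| Log-logistic, $\gamma>1$ | $x^{\gamma-1}(1+x^\gamma)^{-2}$ | yes | 4.3(ii) |
| Lognormal | $x^{-1}e^{-\gamma\log^2x}$ | yes | 4.3(ii) |
| Inverse Gaussian | $x^{-3/2}e^{-x-\theta/x}$ | yes | 4.3(iii) |
| Inverse gamma, $\gamma>1$ | $x^{-\gamma-1}e^{-\theta/x}$ | no | 4.4 |
| Fréchet, $\gamma>1$ | $x^{-\gamma-1}e^{-x^{-\gamma}}$ | no | 4.4 |

For the last two rows, **A1** and **A2** are immediate. Assumption **A3** holds whenever $f$ is a finite expression in arithmetic operations, $\exp$ and $\log$. Indeed, $(\log L)''$ and $(\log R)''$ are then definable in the real exponential field. This field is o-minimal (Wilkie, 1996), and a function of one variable definable in an o-minimal structure is eventually monotone (van den Dries, 1998, Chapter 3).

For both rows, $\log R(v)\sim v/(\gamma+1)$, and $|L'|=f(L)/f'(L)$. For the inverse gamma law, $v\sim\theta/L$ and $|L'|\sim L^2/\theta$, so the expression in (4.3) tends to $\theta/(\gamma+1)^2>0$. For the Fréchet law, $v\sim L^{-\gamma}$ and $|L'|\sim L^{\gamma+1}/\gamma$, so it tends to infinity.

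The inverse gamma density has $x|\log f(x)|\to\theta$ as $x\downarrow0$. Hence the zero in Theorem 4.3(ii) cannot be replaced by any positive bound.

To examine (iii), consider

$$f(x)\propto\exp\{-x^{-\gamma}-\log^\beta(1+x)\},\qquad \gamma>0,\ \beta>1.$$

Here $\log f$ is strictly concave in $\log x$, Theorem 4.4 applies, and $|L'|\log^2R\sim L^{\gamma+1-2\gamma/\beta}/\gamma$. So $f$ is indeterminate exactly when $\beta\le2\gamma/(\gamma+1)$. Every $\beta\in(1,2)$ satisfies this for large $\gamma$. Hence the exponent $3$ in (iii) cannot be lowered.

## 6 Conclusion

We showed that, among doubly unimodal densities, the Tsallis entropies of a lifetime and of its length-biased version determine the mean and, under mild tail conditions, the whole density. For smooth densities with regular tails we found the exact condition. It fails for the inverse gamma and Fréchet laws, so a goodness-of-fit criterion built only from these two families cannot identify those models. Adding the residual entropies at one age removes the ambiguity.

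These results concern population quantities, and no rates of estimation are claimed. We have not settled whether the left endpoint of a bounded support can also be recovered.

## Appendix

**Proof of Lemma 2.1.** If $Z$ has density $h$, then $\int h^\alpha=E[h(Z)^{\alpha-1}]$. A moment generating function that is finite on an open interval determines the law, and so do the moments of a bounded variable. In either case the law of $h(Z)$ is determined. Therefore so is $|\{h>\ell\}|=E[h(Z)^{-1};\,h(Z)>\ell]$. The converse follows from $\int h^\alpha=\int(h^*)^\alpha$. ∎

**Proof of Lemma 3.1.** Put $\ell=h^*(w)$. Then $0<\ell<\infty$ and $|\{h>\ell\}|\le w\le|\{h\ge\ell\}|$. We have

$$\int_J\log(h/\ell)\le\int\log^+(h/\ell)=\int_0^w\log(h^*/\ell)<\infty.$$

Equality forces $h\ge\ell$ inside $J$ and $h\le\ell$ outside, by continuity. Conversely, a level interval with level $\ell'$ satisfies

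$$\int_J\log(h/\ell')=\int\log^+(h/\ell')\ge\int_0^w\log(h^*/\ell').$$

This proves (i).

For (ii), take the leftmost closed interval of length $w$ that contains $\{h>\ell\}$ and lies in the closure of $\{h\ge\ell\}$. The upper level sets are bounded intervals, are ordered by inclusion, and exhaust $I$. So the chosen intervals are nested and their endpoints tend to $a$ and $b$. Nesting makes $p$ 1-Lipschitz, and hence it extends to $w=0$. ∎

**Proof of Lemma 3.2.** By Lemma 3.1(i),

$$\int_0^w\log g^*\ge\int_p^{p+w}\log g=\int_0^w\log f^*+\Lambda(p,w)-w\log\mu.$$

The second inequality in (3.2) follows by exchanging the roles of $f$ and $g$. Equality in the display makes $[p,p+w]$ a level interval of both densities. If both endpoints lay in $I$, continuity would give $f(p)=f(p+w)$ and $g(p)=g(p+w)$, which contradicts (2.1). ∎

**Proof of Theorem 4.1.** Apply (3.2) to the families in Lemma 3.1(ii). Their left endpoints tend to $a$. Uniformly for bounded $x\ge0$,

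$$\Lambda(x,w)=w\log w-w+x\log w+O(1).$$

This gives (4.1), which determines first $\mu$ and then $a$. If $b<\infty$, (3.2) gives $C(w)\to\Lambda(a,b-a)-(b-a)\log\mu$ as $w\uparrow b-a$. Finally, $b-a=|\{f^*>0\}|$ is the same for all twins. ∎

The next lemma is a maximum principle for twins.

**Lemma A.1.** *Let $f_1,f_2\in\mathcal U$ be twins with the same support $I$, and let $\Phi$ be a primitive of $\log(f_1/f_2)$ on $I$. If $\Phi$ has a finite or infinite limit at one end of $I$, then $f_1=f_2$.*

**Proof.** The means agree by Theorem 4.1, so also $\Phi'=\log(g_1/g_2)$.

Suppose that one of the functions $\log f_i$ is integrable near a finite endpoint of $I$. Since $\log^+f_j\le f_j$ is integrable for both $j$, $\Phi$ has a limit in $[-\infty,\infty]$ there. We use this limit as its value. This applies whenever the endpoint belongs to a level interval of one of the four densities. Lemma 3.1(i) now gives

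$$\begin{aligned}\Phi(x)&\le\Phi(y)&&\text{if }[x,y]\text{ is a level interval of }f_1\text{ or }g_1,\\ \Phi(x)&\ge\Phi(y)&&\text{if }[x,y]\text{ is a level interval of }f_2\text{ or }g_2.\end{aligned}\tag{A.1}$$

Apply (A.1) to the continuous families of level intervals of $f_1$ and $f_2$, and let $w\to b-a$. It follows that $\limsup_{x\downarrow a}\Phi(x)=\limsup_{x\uparrow b}\Phi(x)$. Call this value $M$. We claim that $\Phi\le M$.

Let $P(w)=[p(w),p(w)+w]$ be the family of $f_2$, and let $Q(w)=[q(w),q(w)+w]$ be the family of $g_1$. The twins share $C$ and $\mu$. The first half of (3.2) for $f_2$ and the second half for $f_1$ therefore give

$$p(w)\le q(w). \tag{A.2}$$

By Lemma 3.2, equality at some $w>0$ forces $P(w)$ to have $a$ or $b$ as an endpoint.

Fix $z_0\in I$ with $z_0\ne q(0)$. If $z_0<q(0)$, it is the left endpoint of some $Q(w_0)$. If $z_0>q(0)\ge p(0)$, it is the right endpoint of some $P(w_0)$. In both cases $w_0>0$. Let $z_1$ be the other endpoint, and continue as follows while the points remain in $I$.

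- If $z_{k+1}$ is the right endpoint of $Q(w_k)$, then by (A.2) it is the right endpoint of $P(w_{k+1})$ for some $w_{k+1}\ge w_k$.
- If $z_{k+1}$ is the left endpoint of $P(w_k)$, then by (A.2) it is the left endpoint of $Q(w_{k+1})$ for some $w_{k+1}\ge w_k$.

Let $z_{k+2}$ be the other endpoint of the new interval. By (A.1), $\Phi(z_k)$ is nondecreasing. If some $z_k$ equals $a$ or $b$, then $\Phi(z_0)\le M$.

Otherwise $w_k\uparrow w_\infty$. If $w_\infty=b-a$, alternate terms of $(z_k)$ tend to $a$. If $w_\infty<b-a$, then $P(w_\infty)=Q(w_\infty)$ by continuity, because consecutive intervals share an endpoint. This interval has $a$ or $b$ as an endpoint, and alternate terms of $(z_k)$ tend to that endpoint. In both cases $\Phi(z_0)\le M$. Continuity covers the point $q(0)$.

Thus $\sup\Phi$ equals the upper limit of $\Phi$ at either end. Exchanging $f_1$ and $f_2$, we see that $\inf\Phi$ equals the lower limit at either end. A limit at one end therefore makes $\Phi$ constant. ∎

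**Proof of Theorem 4.2.** Let $f_2\ne f_1=f$ be a twin. By Theorem 4.1, it has the same support and mean. By Lemma A.1, $\Phi$ has no limit at either end. So neither $\log f_i$ is integrable near a finite endpoint, and by unimodality both densities tend to zero at both ends. Also, $\Phi$ is not monotone near $a$. Hence $f_1(x_0)=f_2(x_0)$ at some $x_0$ to the left of all modes of $f_1$ and $f_2$.

The spirals of $f_1$ and $f_2$ starting at $x_0$ coincide, and the densities agree along them. Indeed, at each step of (3.3) the two level sets have the same level, the same length and one common endpoint.

Let $(h_1,h_2)$ be $(f_1,f_2)$ or $(g_1,g_2)$. Suppose that $\{h_i\ge\ell\}=[x,y]$ and $\{h_i\ge\ell'\}=[x',y']$ for both $i$, where $\ell'<\ell$. For $\ell'<r<\ell$, the intervals $\{h_i\ge r\}$ are translates of each other, by a distance $d(r)$ say. Fubini's theorem gives

$$\int_{x'}^x|\Phi'|=\int_{\ell'}^{\ell}d(r)\,\frac{dr}r=\int_y^{y'}|\Phi'|.$$

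Using this first for the $g_i$ and then for the $f_i$, we obtain

$$\int_{x_{k+1}}^{x_k}|\Phi'|=\int_{y_k}^{y_{k+1}}|\Phi'|=\int_{x_{k+2}}^{x_{k+1}}|\Phi'|.$$

The common value $\delta$ is positive, since $\Phi$ is not constant on $(a,x_0)$. On $[x_{k+1},x_k]$ both functions $-\log f_i$ take values in $[v_k,v_{k+1}]$. Therefore

$$(x_k-x_{k+1})\lambda_k\ge\delta, \tag{A.3}$$

which is (4.2). If $b<\infty$, the left side is at most $(x_k-a)\log(b/x_k)$, which tends to zero. Hence $b=\infty$. ∎

**Proof of Theorem 4.3.** Suppose that $f$ is indeterminate. By Theorem 4.2, (i) fails and some spiral satisfies (A.3). Put $d_k=\log y_k$. From (A.3),

$$\delta/\lambda_k\le x_k-a,\qquad \sum_k1/\lambda_k<\infty.$$

In particular $|\log x_k|=O(\log\lambda_k)$, so $\lambda_k\sim d_k$ by (3.4).

Since $g$ is integrable and eventually nonincreasing, $y^2f(y)\to0$ as $y\to\infty$. So $d_k\le v_{k+1}/2$ eventually. It follows that $v_{k+1}\le3v_k$ and $\lambda_k\le2v_k$ for large $k$. For $x\in[x_{k+1},x_k]$ we then have

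$$(x-a)|\log f(x)|\ge\delta v_k/\lambda_{k+1}\ge\delta/6.$$

Thus (ii) fails.

For $x\in[y_{k-1},y_k]$ we have $g(x)\ge g(x_k)$. For all $k$ beyond some $K$, this gives

$$-\log f(x)\le\log x+v_k-\log x_k\le\log x+2v_k.$$

The term $\log x$ contributes a finite amount to the integral in (iii). The other term contributes

$$\sum_{k>K}v_k\,(d_{k-1}^{-2}-d_k^{-2})=v_Kd_K^{-2}+\sum_{j\ge K}\lambda_jd_j^{-2}<\infty.$$

Thus (iii) fails. ∎

**Proof of Theorem 4.4.** For $B\in\{L,R\}$, write $\phi_B=\log B$ and $\psi_B(v)=v-\phi_B(v)$. Put $D=\phi_R$.

*Step 1: consequences of **A3**.* Each $\phi_B'$ is eventually monotone, and its limit equals $\lim\phi_B(v)/v$. Since $R^2e^{-v}\to0$, we have $D\le v/2$ eventually, and $\lim D'\in[0,1/2]$.

Suppose in addition that

$$\liminf_{v\to\infty}vL(v)>0. \tag{A.4}$$

Then $\phi_L=O(\log v)$. Hence $|\phi_L'|$ eventually decreases to zero and is $O(v^{-1}\log v)$. It follows that $|L'|=L|\phi_L'|$ is eventually decreasing. Each $\phi_B''$ is monotone and integrable at infinity. Therefore

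$$\omega:=|\phi_L''|+|\phi_R''|+(\phi_L')^2$$

is eventually nonincreasing and integrable.

*Step 2: indeterminacy implies that (4.3) fails.* By Theorem 4.3(ii), (A.4) holds. Take the spiral in (A.3), so that $x_k=L(v_k)$ and $d_k=D(v_{k+1})\sim\lambda_k$. Then

$$d_k-d_{k-1}\le(1/2+o(1))\lambda_k,\qquad\text{so}\qquad d_k\le(2+o(1))\,d_{k-1}. \tag{A.5}$$

For large $k$ and $v\in[v_{k-1},v_k]$, we obtain $|L'(v)|\ge(x_k-x_{k+1})/\lambda_k\ge\delta/\lambda_k^2$ and $D(v)\ge d_{k-2}\ge\lambda_k/5$. The lower limit in (4.3) is therefore at least $\delta/25$.

*Step 3: construction of twins.* From now on assume that $|L'|\ge c/D^2$ for large $v$, where $c>0$.

Work in the half-plane of points $(x,v)$ with $x>0$, and put $s=v-\log x$. Let $\Gamma$ be the graph of $-\log f$. Let $\tilde L(s)<\tilde R(s)$ be the solutions of $xf(x)=e^{-s}$. Define two maps:

- $\mathcal G$ keeps $s$ fixed and increases $x$ by $\tilde R(s)-\tilde L(s)$;
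- $\mathcal F$ keeps $v$ fixed and decreases $x$ by $R(v)-L(v)$.

The map $\mathcal G$ is a local diffeomorphism near the part $x<m_g$ of $\Gamma$, and sends it onto the part $x>m_g$. Likewise, $\mathcal F$ sends the part $x>m_f$ onto the part $x<m_f$.

Let $J\subset(m_f,m_g)$ be a compact interval with $z$ in its interior, and let $\Gamma_0$ be the arc of $\Gamma$ over $J$. Applying the maps alternately, define

$$\Gamma_1=\mathcal G\Gamma_0,\quad\Gamma_2=\mathcal F\Gamma_1,\ \dots,\qquad \Gamma_{-1}=\mathcal F\Gamma_0,\quad\Gamma_{-2}=\mathcal G\Gamma_{-1},\ \dots$$

For $j\ne0$, the arc $\Gamma_j$ lies to the left of $m_f$ if it was produced by $\mathcal F$, and to the right of $m_g$ if it was produced by $\mathcal G$. Tracing a point back to $\Gamma_0$ therefore recovers $j$, so the arcs are disjoint. Each application of $\mathcal G$ after the first step increases $v$ by at least $\log(m_g/m_f)$. So only finitely many arcs lie over any compact subset of $I$.

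Replace $\Gamma_0$ by the graph $\Gamma_0^u$ of $-\log f-u$, where $u$ vanishes near the ends of $J$. Let $\Gamma_j^u$ be its images. We shall prove the following claim.

(M) *If $J$ is short enough and $\|u'\|_\infty$ is small enough, all the arcs $\Gamma_j^u$ are defined, and $x$, $v$ and $s$ are strictly monotone along each of them.*

Assume (M). The new arcs have the same ends as the old ones. Substituting them into $\Gamma$ gives the graph of $-\log f_u$, for a continuous positive function $f_u$ on $I$. Both $f_u$ and $xf_u$ are strictly unimodal, with modes $m_f$ and $m_g$.

Each set $\{f_u\ge e^{-v}\}$ is either unchanged or has endpoints that correspond under $\mathcal F$. In both cases its length is $R(v)-L(v)$. Similarly, $\{xf_u\ge e^{-s}\}$ has length $\tilde R(s)-\tilde L(s)$. Hence $f_u^*=f^*$ and $(xf_u)^*=(xf)^*$. In particular, $f_u$ is a density with mean $\mu$. By Lemma 2.1 it is the required twin.

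It remains to prove (M). The images of the point over $z$ form two spirals, one in the arcs with $j>0$ and one in those with $j<0$. The same argument applies to both, so we fix one.

*Step 4: scales along the spiral.* Since $0<D'\le1$ eventually,

$$L(v)\ge\int_v^\infty c\,D^{-2}\ge c/D(v). \tag{A.6}$$

Thus (A.4) holds. Also $|\phi_L|=O(\log D)$, so $\lambda_k\sim D(v_{k+1})$, and (A.5) holds again. Put $V_k=[v_{k-1},v_{k+1}]$ and $\omega_k=\omega(v_{k-1})$. For large $k$,

$$\lambda_{k-1}/2\le\lambda_k\le3\lambda_{k-1},\qquad \lambda_k/5\le D\le2\lambda_k\ \text{ on }V_k.$$

Consequently $x_k-x_{k+1}\ge c/(4\lambda_k)$ and $\lambda_k\omega_k\le9\int_{v_{k-2}}^{v_{k-1}}\omega$. Hence

$$e_k:=1/\lambda_k+\lambda_k\omega_k\quad\text{is summable.} \tag{A.7}$$

We also need a lower bound for $R'=e^DD'$. If $D'$ is eventually nondecreasing, it is bounded away from zero. Otherwise $D$ is eventually concave, and the integral in (A.6) gives $m_f\ge L\ge c/(DD')$. In both cases $R'\to\infty$. So there is $c_1>0$ such that, for large $k$,

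$$|B'|\ge c_1/\lambda_k^2\quad\text{on }V_k,\qquad B\in\{L,R\}. \tag{A.8}$$

*Step 5: the Jacobian estimate.* Fix $B$, and write $\phi=\phi_B$ and $\psi=\psi_B$. For large $v$ we have $1/3\le\psi'\le2$ and $\tilde B(\psi(v))=B(v)$. Near this branch of $\Gamma$ we use two coordinate systems, $(v,\eta)$ and $(s,\zeta)$, where

$$\eta=x-B(v),\qquad \zeta=x-\tilde B(s).$$

Put $\nu=\psi(v_{k+1})-\psi(v_k)$, so that $\nu=\lambda_k\psi'(\xi)$ for some $\xi\in V_k$. Let $\Psi_{B,k}$ be the rescaled change of coordinates

$$\Psi_{B,k}:\Big(\frac{v-v_k}{\lambda_k},\ \lambda_k\eta\Big)\longmapsto\Big(\frac{s-\psi(v_k)}{\nu},\ \nu\zeta\Big).$$

It fixes the origin. We claim that, for a constant $c_2$ and all large $k$, it is defined on the disc of radius $\rho=\min(1/6,c/4)$ about the origin, and that there

$$\|\mathrm{Jac}\,\Psi_{B,k}-\mathrm{Id}\|\le c_2e_k. \tag{A.9}$$

On this disc, $v$ lies in $V_k$, at distance at least $\lambda_k/6$ from its ends. Put $\sigma=1/(\lambda_kB(v))$. By (A.6), $\sigma\le2/c$ and $|\eta|/B(v)\le\rho\sigma\le1/2$. Since $s=\psi(v)-\log(1+\eta/B(v))$, there is $\bar v\in V_k$ with $\psi(\bar v)=s$ and $\Delta:=v-\bar v=O(\sigma)$. Then

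$$x=B(\bar v)e^{\Delta},\qquad \tilde B'(s)=B'(\bar v)/\psi'(\bar v).$$

Direct differentiation gives

$$\frac{\partial s}{\partial v}=\psi'(v)+\phi'(v)\frac\eta x,\qquad \frac{\partial s}{\partial\eta}=-\frac1x,\qquad \frac{\partial\zeta}{\partial\eta}=\frac{1-\phi'(\bar v)(1-e^{-\Delta})}{\psi'(\bar v)},$$

$$\frac{\partial\zeta}{\partial v}=\frac{B(v)}{\psi'(\bar v)}\Big[\phi'(v)-\phi'(v)\phi'(\bar v)(1-e^{-\Delta})-\phi'(\bar v)e^{\phi(\bar v)-\phi(v)}\Big].$$

Let $H=\sup_{V_k}|\phi'|\le1$. In the bracket, substitute

$$\begin{gathered}\phi'(v)-\phi'(\bar v)=O(\omega_k|\Delta|),\qquad 1-e^{-\Delta}=\Delta+O(\Delta^2),\\ e^{\phi(\bar v)-\phi(v)}=1-\phi'(v)\Delta+O\big((\omega_k+H^2)\Delta^2\big).\end{gathered}$$

The two terms $\pm\phi'(v)\phi'(\bar v)\Delta$ cancel, so the bracket is $O(\omega_k\sigma+H^2\sigma^2)$. Moreover, $\psi'$ varies by $O(\lambda_k\omega_k)$ on $V_k$. After rescaling, and using $\lambda_kB(v)\sigma=1$, we find

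$$\mathrm{Jac}\,\Psi_{B,k}-\mathrm{Id}=\begin{pmatrix}O(\lambda_k\omega_k+H\sigma)&O(\sigma/\lambda_k)\\ O(\lambda_k\omega_k+\lambda_kH^2\sigma)&O(\lambda_k\omega_k+H\sigma)\end{pmatrix}.$$

Since $2H\le1/\lambda_k+\lambda_kH^2$, every entry is $O(e_k+\lambda_kH^2\sigma)$. For $B=L$ we have $H^2\le\omega_k$. For $B=R$ we have $\lambda_kH^2\sigma\le1/R(v)\le e^{-\lambda_k/5}$. This proves (A.9).

*Step 6: proof of (M).* The map $\mathcal G$ is the identity from the $(s,\zeta)$ coordinates of $L$ to those of $R$. The map $\mathcal F$ is the identity from the $(v,\eta)$ coordinates of $R$ to those of $L$. By (3.4), $\psi_L(v_k)=\psi_R(v_{k+1})$ for all $k$, so the centres and scales match. Starting from the arc near $x_K$, the later arcs are therefore obtained by applying in turn

$$\Psi_{L,K},\quad\Psi_{R,K+1}^{-1},\quad\Psi_{L,K+1},\quad\Psi_{R,K+2}^{-1},\ \dots$$

Fix $0<\varepsilon<\min(1/10,c_1/3)$. By (A.7), we can choose a large $K$ with $\prod_{k\ge K}(1+2c_2e_k)^2<1+\varepsilon$. By (A.9) and the contraction principle, each inverse above is defined on the disc of radius $\rho/2$, and its Jacobian is within $2c_2e_k$ of the identity. By induction, every partial composition is defined on the disc of radius $\rho/4$, maps it into the disc of radius $\rho/2$, and has Jacobian within $\varepsilon$ of the identity.

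Choose $J$ so short that the unperturbed arc through $x_K$ lies inside the disc of radius $\rho/4$. This arc lies on the horizontal axis. If $\|u'\|_\infty$ is small, the perturbed arc is a graph in the same disc with absolute slope at most $\varepsilon$. Every later arc is then a graph with absolute slope at most $3\varepsilon$ in both of its rescaled coordinate systems. Thus $v$ and $s$ are strictly monotone along it, and $|d\eta/dv|\le3\varepsilon/\lambda_k^2$. By (A.8), $dx/dv=B'(v)+d\eta/dv$ never vanishes.

Only finitely many arcs remain. Along their unperturbed versions, $x$, $v$ and $s$ have nonzero derivatives, by **A2**. This persists when $\|u'\|_\infty$ is small. Hence (M) holds, and the theorem is proved. ∎

**Proof of Theorem 4.5.** The length-biased version of $[X_i\mid X_i>t]$ is $[Y_i\mid Y_i>t]$. So the two conditional densities are twins in $\mathcal U$ with left endpoint $t$. They have positive finite limits at $t$, and Theorem 4.3(ii) shows that they coincide. In particular, $f_1$ and $f_2$ have the same right endpoint $b$, and $f_1/f_2$ is constant on $(t,b)$.

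If $f_1$ and $f_2$ are also twins, their supports agree. This follows from Theorem 4.1 when $b=\infty$, and from equality of lengths when $b<\infty$. The function $\Phi$ is affine on $(t,b)$, so it has a limit at $b$. Lemma A.1 gives $f_1=f_2$. ∎
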